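\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}
\newcommand{\bP}{\overline\Pi(\G)}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{$L^2$-approximating pricing when part of the price noise is unobservable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-variance hedging under restricted information for one continuous asset satisfying the structure condition. Our main assumption is that, under some equivalent measure, the observations lie in an immersed filtration which misses a pathwise nondegenerate part of the price noise. The terminal gains of all strategies then form a closed subspace of $L^0$. Hence a unique optimal strategy exists without admissibility restrictions and without a martingale measure, even if drift and volatility are unobservable. A martingale equation characterizes the optimum in the closure of the usual class of strategies and, under additional uniform and BMO bounds, among all strategies. We also extend the theorem of Mania, Tevzadze and Toronjadze, under its observability, immersion and correlation assumptions, to discontinuous filtrations and all square integrable claims, with a necessary and sufficient condition in place of the reverse H\"older inequality.
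\end{abstract}

\section{Introduction}

Let the discounted price of an asset be a real continuous semimartingale on $(\Omega,\F_T,\F=(\F_t)_{t\le T},P)$, $T<\infty$, with the structure condition
\begin{equation}\label{sc}
S_t=S_0+M_t+\int_0^t\lambda_u\,d\la M\ra_u,\qquad \int_0^T\lambda_u^2\,d\la M\ra_u<\infty\quad\text{a.s.}
\end{equation}
Here $M$ is a continuous local martingale and $\lambda$ is $\F$-predictable. The hedger observes a smaller filtration $\G$. All filtrations satisfy the usual conditions. For $x\in\mathbb R$ and $H\in L^2(\F_T)$, the problem is
\begin{equation}\label{mvh}
\text{to minimize}\quad E\big(x+(\pi\cdot S)_T-H\big)^2
\end{equation}
over $\G$-predictable strategies $\pi$.

Put $|\pi|_M^2=\int_0^T\pi^2d\la M\ra$. The space $L(\G)$ of \emph{all} $\G$-predictable $S$-integrable processes is described by $|\pi|_M<\infty$ a.s. Convergence in $L(\G)$ means $|\pi^n-\pi|_M\to0$ in probability. We use three subspaces $\Pi(\G)\subseteq\bP\subseteq\Theta(\G)$:
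\begin{itemize}
\item $\pi\in\Pi(\G)$ if $|\pi|_M$ and $\int_0^T|\pi\lambda|\,d\la M\ra$ belong to $L^2$;
\item $\pi\in\bP$ if there are $\pi^n\in\Pi(\G)$ with $\pi^n\to\pi$ in $L(\G)$ and $(\pi^n\cdot S)_T\to(\pi\cdot S)_T$ in $L^2$;
\item $\pi\in\Theta(\G)$ if $(\pi\cdot S)_T\in L^2$.
\end{itemize}
The first class is the usual one, and the second is modelled on \v Cern\'y and Kallsen \cite{CK}. The third contains every strategy with finite cost.

For a martingale $S$ the problem was solved by Schweizer \cite{S94}; see also \cite{CCR} and the recent approximation results in \cite{AS}. Pham \cite{Ph} allowed an unobservable drift when prices are observed. Schweizer, Zivoi and \v Siki\'c \cite{SZS} treated deterministic strategies for time-dependent affine transforms of a martingale. In finite discrete time, closedness in $L^0$ under restricted information goes back to Kabanov and Stricker \cite{KS}.

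The closest work is that of Mania, Tevzadze and Toronjadze \cite{MTT,MTT2}. In \cite{MTT} they assume:

A) $\la M\ra$ and $\lambda$ are $\G$-predictable;

B) $\G$ is immersed in $\F$, that is, $\G$-martingales are $\F$-martingales;

C) all $\G$-martingales are continuous;

D) some equivalent martingale measure for $S$ satisfies the reverse H\"older inequality $R_2(P)$.

Under A) and B) let $\wh M_t=E(M_t|\G_t)$, $\wh S=\wh M+\int\lambda\,d\la M\ra$, $\rho^2=d\la\wh M\ra/d\la M\ra$ and $\wh H=E(H|\G_T)$. Let $(\wt h\cdot M)_T$ be the projection of $H-\wh H$ on the integrals $(f\cdot M)_T$ with $f$ $\G$-predictable and $E|f|_M^2<\infty$. (The sign of $\wt h$ is that of \cite[Section 3]{MTT}.) Their martingale equation can be written as
\begin{gather}
\wt Y_T=\wh H-x-\int_0^T\pi_t^*\,d\wh S_t,\label{old}\\
\pi^*_t=\frac{\wt h_t+\lambda_t\wt Y_{t-}+\rho_t^2\wt\psi_t}{1-\rho_t^2},\qquad \wt\psi=\frac{d\la\wt Y,\wh M\ra}{d\la\wh M\ra}.\label{oldpi}
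\end{gather}
By a solution we mean a square integrable $\G$-martingale $\wt Y$ with $\pi^*\in L(\G)$. The main theorem of \cite{MTT} asserts that the solution exists, is unique and gives the optimal strategy in $\Pi(\G)$. It assumes A)--D), $\rho^2<1$ and
\begin{equation}\label{Ht}
\wt H=\wh H-\int_0^T\frac{\wt h}{1-\rho^2}\,d\wh S\in L^2 .
\end{equation}

Condition A) excludes hidden drift and hidden volatility, and B) fails for the noisy observation $d\eta=S\,dt+dw$. We replace all of A)--D) by the following condition.

\medskip
N) There are a probability $Q\sim P$, a filtration $\K$ with $\G\subseteq\K\subseteq\F$, a continuous $(\F,Q)$-local martingale $N$, a continuous increasing $\K$-adapted process $C$ and a finite random variable $\kappa\ge1$ such that

N1) every bounded $(\K,Q)$-martingale is an $(\F,Q)$-martingale strongly orthogonal to $N$;

N2) $\la S-N,N\ra=0$ and $\kappa^{-1}dC\le d\la N\ra\le d\la M\ra\le\kappa\,dC$.

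\medskip
Thus $N$ is a part of the noise which the hedger does not see. The condition does not restrict $\lambda$ and is invariant under equivalent changes of $P$. Its uniform version is

\medskip
U) N) holds with constant $\kappa$, $\G$-adapted $C$ and $dQ/dP=\mathcal E_T(R)$ for a continuous $R\in BMO(P)$. Moreover $\lambda\,d\la M\ra=\alpha\,dC+\beta\,d\la M\ra$, where $\alpha$ is $\G$-predictable and $\beta\cdot M\in BMO(P)$.

\medskip
No bound is imposed on the observable drift $\alpha$. Without A) and B) the martingale equation takes the form
\begin{equation}\label{new}
Y_T=H-x-\int_0^T\pi\,dS,\qquad E\int_0^Tf(\lambda Y+\psi)\,d\la M\ra=0\quad\forall f\in\Pi(\G).
\end{equation}
Here $Y$ is a square integrable $\F$-martingale, $\psi=d\la Y,M\ra/d\la M\ra$ and $\pi\in L(\G)$. This is the variational condition behind \cite[Proposition 3.1]{MTT}. Our main results are the next two theorems.

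\begin{thm}\label{t1}
Let N) hold, and let $H\in L^2$, $x\in\mathbb R$.

a) The map $(y,\pi)\mapsto y+(\pi\cdot S)_T$ is a homeomorphism of $\mathbb R\times L(\G)$ onto a closed subspace of $L^0$. Problem \eqref{mvh} has a unique solution in $L(\G)$. The joint minimizer in $(x,\pi)$, and hence the $L^2$-approximating price, also exists and is unique.

b) Equation \eqref{new} has exactly one solution with $\pi\in\bP$. This $\pi$ is the unique optimal strategy in $\bP$.

c) If U) holds, then for every $q>0$ there is a constant $c_q$ such that
\begin{equation}\label{bdg}
E|\pi|_M^q\le c_q\,E|x+(\pi\cdot S)_T|^q\qquad\text{for all }\pi\in L(\G).
\end{equation}
Moreover $\bP=\Theta(\G)$. Equation \eqref{new} then has exactly one solution $(Y,\pi)$, and $\pi$ is optimal in the whole of $L(\G)$.
\end{thm}

\begin{thm}\label{t2}
Let A) and B) hold and let $\rho^2<1$.

a) For $H\in L^2$, a strategy in $\bP$ is optimal in this class if and only if it is given by \eqref{oldpi} for a solution of \eqref{old}. At most one solution has $\pi^*\in\bP$.

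b) A solution with $\pi^*\in\bP$ exists for every $H\in L^2$ if and only if

\smallskip
W) $\pi^n\in\Pi(\G)$ and $(\pi^n\cdot S)_T\to0$ in $L^2$ imply $\pi^n\to0$ in $L(\G)$.
\smallskip

\noindent Each of the following implies W): condition D); condition N); $\inf_t(1-\rho_t^2)>0$ a.s.

c) If $\rho^2\le1-\ve$ for a constant $\ve>0$, a solution has $\pi^*\in\bP$ if and only if $E|\pi^*|_M^2<\infty$.
\end{thm}

Under D) we have $\bP=\Pi(\G)$. So Theorem \ref{t2} contains the theorem of \cite{MTT} and removes C) and \eqref{Ht} from it. Uniqueness there has to be understood with a restriction on $\pi^*$, as Example 2 shows.

Theorem \ref{t1} depends on the lack of information. If $S$ is a Brownian motion generating $\G=\F$, every random variable is a terminal gain by Dudley's theorem \cite{Du}, and the gain does not determine the strategy. Further, for fully observed continuous prices the law of one price is equivalent to the existence of an equivalent martingale measure with square integrable density \cite[Proposition 3.4]{CC}. Under N), doubling strategies with a sure gain do not exist, and no martingale measure is needed.

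The main tool is a small-ball bound for stochastic integrals. For discrete uniformly elliptic martingales at a fixed time, such bounds are in \cite{GPZ,AZ}. Here the hedger chooses the clock while watching a correlated noise. We handle this with conditionally independent copies, a device familiar from particle representations \cite{KX}, and a test function in high dimension. The measure $Q$ is the reference probability of filtering theory. The step to \eqref{bdg} is the good-$\lambda$ method \cite{Bu}.

Section 2 collects auxiliary facts, Section 3 contains the estimates, and Section 4 proves the theorems. Section 5 treats It\^o models with noisy or delayed observations and gives counterexamples.

\section{Main definitions and auxiliary facts}

Strategies equal $dP\,d\la M\ra$-a.e.\ are identified. The space $L(\G)$ is a complete metrizable topological vector space. Indeed, a Cauchy sequence has a subsequence with $\sum_n|\pi^{n+1}-\pi^n|_M<\infty$ a.s., whose pointwise limit is $\G$-predictable. By \eqref{sc}, convergence in $L(\G)$ implies uniform convergence in probability of the integrals $\pi^n\cdot S$.

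Let $J=\{(\pi\cdot S)_T:\pi\in\Pi(\G)\}$ and let $\overline J$ be its closure in $L^2$. For a square integrable $\F$-martingale $Y$ and $f\in\Pi(\G)$, the optional projection theorem gives
\begin{equation}\label{pair}
EY_T(f\cdot S)_T=E\int_0^Tf(\lambda Y+\psi)\,d\la M\ra .
\end{equation}
So the second relation in \eqref{new} says that $Y_T\perp J$.

\medskip
{\bf Remark 2.1.} Condition B) is equivalent to $E(\xi|\G_T)=E(\xi|\G_t)$ for all $t$ and all integrable $\F_t$-measurable $\xi$ \cite[Chapter IX]{J}. Under N1) the same identity holds for $(\K,Q)$.

{\bf Remark 2.2.} We use two known results. If $\beta\cdot M\in BMO$, then for all predictable $f$
\begin{equation}\label{bmo}
E\Big(\int_0^T|f\beta|\,d\la M\ra\Big)^2\le c\,E|f|_M^2 .
\end{equation}
If D) holds, then $\lambda\cdot M\in BMO$ and $E|\pi|_M^2\le c\,E(\pi\cdot S)_T^2$ on $\Pi(\F)$. See \cite{DMSSS} and \cite[Theorem 4.9]{CKS}. In particular, D) implies W) and $\bP=\Pi(\G)$.

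\begin{lem}\label{lW}
A strategy $\pi\in\bP$ is optimal in $\bP$ if and only if $H-x-(\pi\cdot S)_T\perp J$. Under W), the map $\pi\mapsto(\pi\cdot S)_T$ is a bijection of $\bP$ onto $\overline J$, so exactly one such strategy exists.
\end{lem}

\begin{proof}
The gains of $\bP$ form a linear space between $J$ and $\overline J$. This gives the first assertion.

Assume W). If $\pi^n\in\Pi(\G)$ and $(\pi^n\cdot S)_T\to\xi$ in $L^2$, then W), applied to differences, shows that $(\pi^n)$ is Cauchy in $L(\G)$. Its limit belongs to $\bP$ and has gain $\xi$. If $\pi\in\bP$ has zero gain, its approximating sequence tends to zero by W), so $\pi=0$.
\end{proof}

The next lemma uses a cut-off of the kind familiar from proofs of essential self-adjointness.

\begin{lem}\label{ldens}
Let $C$ be continuous, increasing and $\G$-adapted, with $k^{-1}dC\le d\la M\ra\le k\,dC$ for a constant $k$. Let $\lambda\,d\la M\ra=\alpha\,dC+\beta\,d\la M\ra$, where $\alpha$ is $\G$-predictable and $\beta\cdot M\in BMO$. If $\pi\in\Theta(\G)$ and $E|\pi|_M^2<\infty$, then $(\pi\cdot S)_T\in\overline J$.
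\end{lem}

\begin{proof}
Let $\mathbb H$ be the Hilbert space of $\G$-predictable $f$ with $\|f\|^2=E\int_0^Tf^2dC<\infty$. Put
\[
S'=S-\int\alpha\,dC,\qquad \Gamma=\int\alpha^2dC,\qquad\sigma_s=\inf\{t:\Gamma_t>s\}\wedge T .
\]
By \eqref{sc}, $\Gamma_T<\infty$ a.s. Let $\xi\in L^2$ be orthogonal to $J$ and put $y_t=E(\xi|\G_t)$. We must show that $E\xi(\pi\cdot S)_T=0$.

By \eqref{bmo} the map $f\mapsto(f\cdot S')_T$ is bounded from $\mathbb H$ to $L^2$. So there is $g\in\mathbb H$ with $E\xi(f\cdot S')_T=E\int_0^Tfg\,dC$ for all $f\in\mathbb H$. If $f\in\mathbb H$ vanishes after $\sigma_s$, then $f\in\Pi(\G)$, and
\[
0=E\xi(f\cdot S)_T=E\int_0^Tf(g+\alpha y)\,dC .
\]
Hence $\alpha y=-g$ a.e. The function $b(s)=E[y_{\sigma_s}^2;\Gamma_T>s]$ therefore satisfies
\[
\int_0^\infty b(s)\,ds=E\int_0^Ty^2d\Gamma=\|g\|^2<\infty .
\]
Choose $s_j\to\infty$ with $s_jb(s_j)\to0$.

Let $a_t=\int_0^t\pi\alpha\,dC$. Then $a_T=(\pi\cdot S)_T-(\pi\cdot S')_T\in L^2$ and $Ea_{\sigma_s}^2\le s\|\pi\|^2$. Moreover
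\[
E[y_Ta_T;\Gamma_T\le s]+E[y_{\sigma_s}a_{\sigma_s};\Gamma_T>s]
=E\int_0^{\sigma_s}\pi\alpha y\,dC=-E\int_0^{\sigma_s}\pi g\,dC .
\]
The second term on the left is at most $\|\pi\|\sqrt{sb(s)}$ in absolute value. Passing to the limit along $s_j$ gives $E\xi a_T=-E\xi(\pi\cdot S')_T$, as required.
\end{proof}

Our test function is constructed in Appendix A. Write $|\nabla U|_1=\sum_i|\partial_iU|$.

\begin{lem}\label{lU}
For each $\delta\in(0,1]$ there is an integer $n$ with the following property. For every $v>0$ there is a smooth convex function $U>0$ on $\mathbb R^n$ such that
\[
\Delta U\ge\delta,\qquad|\nabla U|_1^2\le8\delta\,U\Delta U,\qquad U(z)\le3v^2\ \text{ if }\max_i|z_i|\le v .
\]
\end{lem}

\section{Estimates for terminal values of stochastic integrals}

By Girsanov's theorem, $S=S_0+M^Q+\int\lambda^Qd\la M\ra$, where $M^Q$ is a $Q$-local martingale and $\Lambda=\int(\lambda^Q)^2d\la M\ra$ is finite.

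\begin{prop}\label{psb}
Let $(Q,\K,N,C,\kappa)$ satisfy N1) and N2). For each $k\ge1$ there are $b,n<\infty$, depending only on $k$, such that
\[
Q\Big(|(\pi\cdot S)_T-\zeta|\le\ve\sqrt s,\ \int_\sigma^T\pi^2dC\ge s,\ \Lambda_T-\Lambda_\sigma\le L,\ \kappa\le k\ \Big|\ \F_\sigma\Big)\le b\,e^L\ve^{1/n}
\]
for all $\pi\in L(\K)$, all $\K_T$-measurable $\zeta$, all $\K$-stopping times $\sigma\le T$ and all $\ve,s,L>0$.
\end{prop}

\begin{proof}
\emph{Step 1: reductions.} By scaling we take $s=1$. It is enough to prove the unconditional bound for $\sigma=0$. To see this, let $g>0$ be an $\F_\sigma$-measurable $Q$-density. Replace $Q$, $\F_t$, $\K_t$ by $gQ$, $\F_{\sigma\vee t}$, $\F_\sigma\vee\K_{\sigma\vee t}$. Replace $S,N,C$ by their increments after $\sigma$, and $\zeta$ by $\zeta-(\pi\cdot S)_\sigma$.

For $B\in\K_T$ and $B'\in\F_\sigma$, the conditional probability of $B\cap B'$ given $\F_{\sigma\vee t}$ is $I_{B'}Q(B|\K_{\sigma\vee t})$. This martingale is adapted to the new small filtration and is strongly orthogonal to $N-N^\sigma$. By a monotone class argument N1) is preserved, and so is N2). The unconditional bounds for all $g$ give the conditional bound.

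Put $\tau_t=\int_0^t\pi^2dC$. We may assume that $\tau_T$ is bounded: set $\pi=0$ after $\tau$ reaches $j$, and let $j\to\infty$ at the end.

Let $\nu$ be the infimum of the times $t$ such that $\Lambda_t>L$, or one of the processes $k\la N\ra-C$ and $kC-\la M\ra$ fails to be nondecreasing on $[0,t]$. Put $\nu=T$ if there is no such time. This is an $\F$-stopping time, equal to $T$ on $\{\Lambda_T\le L,\kappa\le k\}$. Define
\[
X=(\pi\cdot S)^\nu,\quad m=(\pi\cdot M^Q)^\nu,\quad u=(\pi\cdot N)^\nu,\quad\ell=\Lambda^\nu .
\]
Then $m$ and $u$ are square integrable martingales, $\ell_T\le L$, and on $[0,\nu]$
\begin{equation}\label{rel}
\la m-u,u\ra=0,\quad d\la u\ra\ge\frac{d\tau}k,\quad d\la m\ra\le k\,d\tau,\quad|d(X-m)|\le\sqrt{k\,d\tau\,d\ell}.
\end{equation}
The last inequality refers to densities with respect to $d(\tau+\ell)$. It suffices to estimate the probability of
\[
A=\{|X_T-\zeta|\le\ve,\ \tau_T\ge1,\ \nu=T\}.
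\]

\emph{Step 2: copies.} Put $\delta=1/(80k^2)$ and take $n$ from Lemma \ref{lU}. The path $\xi=(X_t,m_t,u_t,\ell_t,t\wedge\nu)_{t\le T}$ lies in the Polish space $\mathbb W=C([0,T];\mathbb R^5)$. Let $\mathsf q(\omega,d\xi)$ be its regular conditional law given $\K_T$. On the product of $(\Omega,\K_T)$ and $\mathbb W^{2n}$ put
\[
\bar Q=Q(d\omega)\prod_{i=1}^{2n}\mathsf q(\omega,d\xi^i).
\]
We use the usual augmentation of the filtration generated by $\K_t$ and all coordinates up to time $t$. Superscripts denote the copies.

Fix $t<t'$. Let $h$ be bounded and $\K_t$-measurable, and let $\varphi_j$ be bounded Borel functions of the path up to $t$. Put $\Phi=h\prod_j\varphi_j(\xi^j)$. By Remark 2.1, $\wh\varphi_j=E_Q(\varphi_j(\xi)|\K_T)$ is $\K_t$-measurable. Therefore
\[
E_{\bar Q}\,\Phi\,(m^i_{t'}-m^i_t)=E_Q\Big[(m_{t'}-m_t)\,h\,\varphi_i(\xi)\prod_{j\ne i}\wh\varphi_j\Big]=0 .
\]
So all $m^i$, and likewise all $u^i$, are $\bar Q$-martingales.

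By N1), $u_t\,Q(B|\K_t)$ is an $(\F,Q)$-martingale for every $B\in\K_T$. Hence
\[
E_Q\big((u_{t'}-u_t)\varphi_i(\xi)\,\big|\,\K_T\big)=0 .
\]
Conditional independence now gives $E_{\bar Q}\Phi\,(u^i_{t'}-u^i_t)(m^j_{t'}-m^j_t)=0$ for $j\ne i$, and the same with $u^j$ in place of $m^j$. Thus
\begin{equation}\label{orth}
\la u^i,m^j\ra=\la u^i,u^j\ra=0\qquad(i\ne j).
\end{equation}
Each pair $(\omega,\xi^i)$ has the law of $(\omega,\xi)$, and brackets are limits in probability of Riemann sums. So each copy satisfies \eqref{rel} on $[0,\nu^i]$, with the common clock $\tau$.

\emph{Step 3: a supermartingale.} Take $U$ from Lemma \ref{lU} with $v=2\ve$. Put $c=\delta/(2k)$ and
\[
Z^i=X^i-X^{n+i}\ \ (i\le n),\qquad V=U(Z)+c(1-\tau)^+,\qquad\ell^*=\sum_{i\le2n}\ell^i .
\]
We work on $[0,\nu^*]$, where $\nu^*=\min_i\nu^i$.

By \eqref{rel} and \eqref{orth}, the matrix $d\la Z^i,Z^j\ra$ is the sum of a nonnegative definite matrix and a diagonal matrix with entries $d\la u^i\ra+d\la u^{n+i}\ra\ge2k^{-1}d\tau$. As $U$ is convex,
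\[
\tfrac12\sum_{i,j}\partial_{ij}U\,d\la Z^i,Z^j\ra\ge k^{-1}\Delta U\,d\tau .
\]
The Kunita--Watanabe inequality gives $d\la V\ra\le4k|\nabla U|_1^2d\tau$. The drift of $Z$ contributes to $dV$ a term whose absolute value is at most
\[
2|\nabla U|_1\sqrt{k\,d\tau\,d\ell^*}\le kV^{-1}|\nabla U|_1^2\,d\tau+V\,d\ell^* .
\]
By It\^o's formula, the finite variation part of $V^2d(1/V)$ is therefore at most
\[
\Big(c-\frac{\Delta U}k+\frac{5k|\nabla U|_1^2}V\Big)d\tau+Vd\ell^*
\le\Big(c-\frac{\Delta U}{2k}\Big)d\tau+Vd\ell^*\le V\,d\ell^* .
\]
Here we used Lemma \ref{lU}, $V\ge U$ and $40k\delta=1/(2k)$. Consequently $e^{-\ell^*}/V$, stopped at $\nu^*$, is a positive local supermartingale. Hence it is a supermartingale, and its initial value is at most $1/c$.

Let $A^i$ be the event $A$ for the $i$th copy. On $\bigcap_iA^i$ we have $\nu^*=T$, $\ell^*_T\le2nL$, $\tau_T\ge1$ and $|Z^i_T|\le2\ve$. In particular $V_T\le12\ve^2$ there. By Jensen's inequality,
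\[
Q(A)^{2n}\le E_Q\big[Q(A|\K_T)^{2n}\big]=\bar Q\Big(\bigcap_iA^i\Big)\le12c^{-1}\ve^2e^{2nL}.
\]
The assertion follows with $b=(12/c)^{1/(2n)}$.
\end{proof}

\begin{cor}\label{c0}
Under N), for $x_j\in\mathbb R$ and $\pi^j\in L(\G)$,
\begin{equation}\label{star}
x_j+(\pi^j\cdot S)_T\to0\ \text{in probability}\quad\Longrightarrow\quad\pi^j\to0\ \text{in }L(\G),\quad x_j\to0 .
\end{equation}
\end{cor}

\begin{proof}
For $s>0$, Proposition \ref{psb} gives
\[
\limsup_jQ\Big(\int_0^T(\pi^j)^2dC\ge s\Big)\le b\,e^L\ve^{1/n}+Q(\kappa>k)+Q(\Lambda_T>L).
\]
Let $\ve\to0$ and then $k,L\to\infty$. Since $d\la M\ra\le\kappa\,dC$ and $Q\sim P$, we get $\pi^j\to0$. Then $(\pi^j\cdot S)_T\to0$ in probability, so $x_j\to0$.
\end{proof}

\begin{prop}\label{pbdg}
Under U), inequality \eqref{bdg} holds for every $q>0$.
\end{prop}

\begin{proof}
Put $X=x+(\pi\cdot S)_T$ and $\tau=\int\pi^2dC$. We apply Proposition \ref{psb}, with $k=\kappa$, to $S'=S-\int\alpha\,dC$ and $\zeta=-x-\int_0^T\pi\alpha\,dC$.

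Let $d\la M,R\ra=\gamma\,d\la M\ra$, so that $\gamma^2d\la M\ra\le d\la R\ra$. The process $\Lambda$ associated with $S'$ is $\Lambda'=\int(\beta+\gamma)^2d\la M\ra$. Write $z=\mathcal E(R)$. For $s>0$ and $L\ge1$ put $\sigma=\inf\{t:\tau_t>s\}\wedge T$ and
\begin{gather*}
B=\{\tau_T>s\}=\{\sigma<T\},\qquad A=\{\tau_T\ge2s,\ |X|\le\ve\sqrt s\}\subseteq B,\\
O=\{\Lambda'_T-\Lambda'_\sigma\le L,\ z_\sigma/z_T\le e^L\}.
\end{gather*}
The BMO assumptions bound the $P$-conditional expectations, given $\F_\sigma$, of $\Lambda'_T-\Lambda'_\sigma$ and of $|\log(z_\sigma/z_T)|$. Hence $P(B\setminus O)\le cL^{-1}P(B)$, with $c$ independent of $\pi$ and $s$. Also
\[
P(A\cap O)\le e^LE_Q\big[z_\sigma^{-1}I_B\,Q(A\cap O|\F_\sigma)\big]\le b\,e^{2L}\ve^{1/n}P(B).
\]
Choose first $L$ and then $\ve$ so that $cL^{-1}+be^{2L}\ve^{1/n}\le2^{-q/2-1}$. For all $s>0$ we obtain
\[
P(\tau_T\ge2s)\le P(|X|>\ve\sqrt s)+2^{-q/2-1}P(\tau_T>s).
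\]
Integration over $(0,j)$ with respect to $d(s^{q/2})$ gives
\[
2^{-q/2}E(\tau_T\wedge j)^{q/2}\le\ve^{-q}E|X|^q+2^{-q/2-1}E(\tau_T\wedge j)^{q/2}.
\]
The last term is finite and can be subtracted. Let $j\to\infty$ and use $|\pi|_M^2\le\kappa\tau_T$.
\end{proof}

\section{Mean-variance hedging and the martingale equation}

\begin{proof}[Proof of Theorem \ref{t1}]
a) The map is linear and continuous. By \eqref{star} it is injective and has a continuous inverse. Its domain is complete, so its image is closed in $L^0$. The same is true of the image of $\{0\}\times L(\G)$. The intersections of these images with $L^2$ are closed in $L^2$. Orthogonal projection and injectivity give the two unique minimizers.

b) Property \eqref{star} implies W). Apply Lemma \ref{lW} and \eqref{pair}.

c) Inequality \eqref{bdg} is Proposition \ref{pbdg}. Let $\pi\in\Theta(\G)$. Then $E|\pi|_M^2<\infty$ by \eqref{bdg}, so $(\pi\cdot S)_T\in\overline J$ by Lemma \ref{ldens}. By Lemma \ref{lW} this is the gain of a strategy in $\bP$, which equals $\pi$ by a). Thus $\Theta(\G)=\bP$. Every solution of \eqref{new} has $\pi\in\Theta(\G)$, and so does every strategy with finite cost. The remaining assertions follow from b).
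\end{proof}

In the rest of this section A) and B) hold. The process $\wh M$ is defined by localization along $\G$-stopping times that make $\la M\ra$ bounded. After such localization, $\wh M_t=E(M_t|\G_T)$ by Remark 2.1. Integrating the path of $M$ against its conditional law given $\G_T$, and using $\sup_t|M_t|\in L^2$, we see that $\wh M$ is continuous. Condition C) is not needed for this.

For simple $\G$-predictable $f$, Remark 2.1 gives
\begin{equation}\label{proj}
E\big((f\cdot M)_T\,|\,\G_T\big)=(f\cdot\wh M)_T .
\end{equation}
Jensen's inequality yields $d\la\wh M\ra\le d\la M\ra$. So \eqref{proj} extends to all $\G$-predictable $f$ with $E|f|_M^2<\infty$. For $\xi\in L^2$, define $D\xi$ in this space of processes by
\[
E\xi(f\cdot M)_T=E\int_0^Tf\,D\xi\,d\la M\ra\quad\text{for all such }f .
\]
The operator $D$ is a contraction and $\wt h=D(H-\wh H)$. By \eqref{proj}, $D\wt Y_T=\rho^2\wt\psi$ for every square integrable $\G$-martingale $\wt Y$.

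The next lemma extends the separation identities of \cite{MTT,MTT2} to $\bP$.

\begin{lem}\label{lsep}
For $\pi\in\bP$,
\begin{gather}
E\big((\pi\cdot S)_T|\G_T\big)=(\pi\cdot\wh S)_T,\qquad D\big((\pi\cdot S)_T-(\pi\cdot\wh S)_T\big)=(1-\rho^2)\pi,\label{sep}\\
E\int_0^T(1-\rho^2)\pi^2d\la M\ra\le E(\pi\cdot S)_T^2 .\label{coer}
\end{gather}
\end{lem}

\begin{proof}
Let first $\pi\in\Pi(\G)$. Then \eqref{sep} follows from A) and \eqref{proj}. The left side of \eqref{coer} equals $E((\pi\cdot S)_T-(\pi\cdot\wh S)_T)^2$, so \eqref{coer} follows too.

Now let $\pi^n\in\Pi(\G)$ approximate $\pi\in\bP$. Then $(\pi^n\cdot\wh S)_T$ tends to $E((\pi\cdot S)_T|\G_T)$ in $L^2$ and to $(\pi\cdot\wh S)_T$ in probability. This proves the first identity. Along a subsequence $\pi^n\to\pi$ a.e. The other assertions follow from the continuity of $D$ and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
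a) For $\pi\in\bP$ put $\xi=H-x-(\pi\cdot S)_T$ and $\wt Y_t=E(\xi|\G_t)$. By \eqref{sep},
\begin{equation}\label{YT}
\wt Y_T=\wh H-x-(\pi\cdot\wh S)_T,\qquad D\xi=\wt h+\rho^2\wt\psi-(1-\rho^2)\pi .
\end{equation}
Hence, for $f\in\Pi(\G)$,
\begin{equation}\label{foc}
E\xi(f\cdot S)_T=E\int_0^Tf\big(\wt h+\lambda\wt Y_-+\rho^2\wt\psi-(1-\rho^2)\pi\big)\,d\la M\ra .
\end{equation}
We may take for $f$ the sign of the bracket, set to zero once $\la M\ra+\int\lambda^2d\la M\ra$ exceeds $j$. By Lemma \ref{lW}, $\pi$ is therefore optimal if and only if the bracket vanishes a.e. In that case $\wt Y$ solves \eqref{old} and $\pi=\pi^*$.

Conversely, let a solution of \eqref{old} have $\pi^*\in\bP$. By \eqref{YT} it coincides with the martingale just associated with $\pi=\pi^*$. So $\pi^*$ is optimal by \eqref{foc}.

The optimal gain is unique. It determines $\pi^*$ by \eqref{coer}, and then $\wt Y$ by \eqref{old}.

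b) Sufficiency of W) follows from a) and Lemma \ref{lW}. Conversely, suppose that a solution with $\pi^*\in\bP$ exists for each $H$. Taking $H=x+\xi$, we see that each $\xi\in\overline J$ is the gain of some $\pi^\xi\in\bP$. By \eqref{coer} and $\rho^2<1$, the map $\xi\mapsto\pi^\xi$ from $\overline J$ to $L(\G)$ is well defined, is linear and has a closed graph. Both spaces are complete and metrizable, so the map is continuous. This gives W).

Condition D) implies W) by Remark 2.2, and N) implies it by Corollary \ref{c0}. If $\inf_t(1-\rho_t^2)>0$ a.s., then W) follows from \eqref{coer}.

c) If $\pi^*\in\bP$, then $E|\pi^*|_M^2<\infty$ by \eqref{coer}. Conversely, let $E|\pi^*|_M^2<\infty$. By \eqref{old},
\[
(\pi^*\cdot S)_T=(\pi^*\cdot\wh S)_T+(\pi^*\cdot(M-\wh M))_T\in L^2 .
\]
Apply Lemma \ref{ldens} with $C=\la M\ra$, $\alpha=\lambda$, $\beta=0$, and then Lemma \ref{lW}. We find $\pi\in\bP$ with the same gain as $\pi^*$. The difference $f=\pi^*-\pi$ satisfies $E|f|_M^2<\infty$, and $(f\cdot M)_T=-\int_0^Tf\lambda\,d\la M\ra$ is $\G_T$-measurable. By \eqref{proj}, $E\int_0^Tf^2(1-\rho^2)d\la M\ra=0$. Hence $\pi^*=\pi$.
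\end{proof}

\section{Diffusion market model}

Let $w^0$ and $w$ be $\F$-Brownian motions of dimensions $1$ and $d$, with $d\la w^0,w\ra_t=r_tdt$. Consider
\[
dS_t=\mu_tdt+\sigma_tdw^0_t,\qquad d\eta_t=a_tdt+dw_t,\quad\eta_0=0 .
\]
The coefficients are $\F$-predictable, and none of them has to be observable. Assume that almost surely
\begin{equation}\label{ito}
\int_0^T(\mu_t^2+|a_t|^2)dt<\infty,\qquad\sup_t\sigma_t^2<\infty,\qquad\inf_t\sigma_t^2(1-|r_t|^2)>0 .
\end{equation}
This holds whenever the coefficients have continuous paths, $\sigma>0$ and $|r|<1$. No moment or Novikov condition is imposed.

\begin{prop}\label{pito}
Let \eqref{ito} hold. Assertions a) and b) of Theorem \ref{t1} hold in each of the following cases:

(i) $\G\subseteq\F^\eta$;

(ii) $\G_t\subseteq\F_{(t-t_*)^+}$ for a constant delay $t_*>0$.

\noindent Condition U), and hence assertion c), holds if $\G=\F^\eta$, the processes $a$, $\sigma$ and $\sigma^{-2}(1-|r|^2)^{-1}$ are bounded by a constant, and $\mu$ is the sum of a $\G$-predictable process and a bounded one.
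\end{prop}

\begin{proof}
The proofs of a) and b) used only \eqref{star}. So let $x_n+(\pi^n\cdot S)_T\to0$ in probability.

(i) Put $T_j=\inf\{t:\int_0^t|a|^2ds>j\}\wedge T$ and
\[
\eta^j_t=w_t+\int_0^{t\wedge T_j}a\,ds,\qquad dQ_j=\mathcal E_{T_j}(-a\cdot w)\,dP,\qquad N=\int\sigma(dw^0-r^\top dw).
\]
Then $\eta^j$ is an $(\F,Q_j)$-Brownian motion, and $N$ is a $Q_j$-local martingale orthogonal to it. By the representation theorem, N1) holds for $Q_j$ and $\K=\F^{\eta^j}$. By \eqref{ito}, N2) holds with $C_t=t$.

Write $\pi^n=\phi^n(\eta)$ with a predictable functional $\phi^n$. Choose $l_n$ with $P(\int_0^T(\pi^n)^2dt\ge l_n)\to0$. Set $\phi^n(\eta^j)$ to zero once the time integral of its square exceeds $l_n$. The resulting process belongs to $L(\K)$. On the event $\{T_j=T,\int_0^T(\pi^n)^2dt<l_n\}$ it coincides with $\pi^n$, and so do the stochastic integrals. As in Corollary \ref{c0}, Proposition \ref{psb} gives
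\[
\lim_nQ_j\Big(T_j=T,\ \int_0^T(\pi^n)^2dt\ge s\Big)=0\qquad(s>0).
\]
Since $Q_j\sim P$ and $P(T_j=T)\to1$, property \eqref{star} follows.

(ii) Take a partition $0=t_0<\dots<t_p=T$ with mesh at most $t_*$. On $[t_{p-1},T]$ use $Q=P$, $C_t=t$, $N=M-M_{t_{p-1}}$ and the constant filtration $\K_t=\F_{t_{p-1}}$. There $\pi^n$ is $\K$-predictable. Proposition \ref{psb}, with $\zeta=-x_n-(\pi^n\cdot S)_{t_{p-1}}$, gives $\pi^nI_{(t_{p-1},T]}\to0$. Hence $x_n+(\pi^n\cdot S)_{t_{p-1}}\to0$ in probability. Backward induction proves \eqref{star}.

For the last assertion take $R=-a\cdot w$, $\K=\G$, $C_t=t$, and $N$ as in (i).
\end{proof}

{\bf Remark 5.1.} If $E\int_0^T\sigma^2dt+E(\int_0^T|\mu|dt)^2<\infty$, bounded strategies belong to $\Pi(\G)$. The second relation in \eqref{new} then reads
\[
E(\mu_tY_t+\sigma_t^2\psi_t\,|\,\G_t)=0\quad\text{for a.e. }t .
\]

{\bf Remark 5.2.} In the diffusion model of \cite[Section 5]{MTT}, $\G=\F^w$, $\mu$ and $\sigma$ are observable, and $r=\rho\in(-1,1)$ is constant. Under \eqref{sc} alone, U) holds with $Q=P$, $C=\la M\ra$, $\kappa=(1-\rho^2)^{-1}$ and $\beta=0$. Thus \eqref{old} has exactly one solution with $E|\pi^*|_M^2<\infty$, and \eqref{oldpi} is optimal among all strategies. Condition D) is not needed in that model.

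\medskip
{\bf Example 1.} Let $dS=S^{-1}dt+dw^0$, $S_0=1$, be the three-dimensional Bessel process. Let $d\eta=S\,dt+dw$ with $w$ independent of $w^0$, and let $\G=\F^\eta$. Proposition \ref{pito}(i) and Remark 5.1 apply, although A), B) and D) all fail.

Indeed, under the equivalent measure $\mathcal E_T(-S\cdot w)P$ the processes $S$ and $\eta$ are independent. So $\lambda=1/S$ is not observable, and the innovation martingale has the nonzero $\F$-drift $S_t-E(S_t|\G_t)$. Under an equivalent martingale measure $S$ would be a Brownian motion that stays positive, so there is no such measure.

\medskip
{\bf Example 2.} Let $T=1$, let $w,w^\perp$ be independent Brownian motions and let $\G=\F^w$. Put
\[
dS=\rho\,dw+\sqrt{1-\rho^2}\,dw^\perp,\qquad\rho_t^2=1-\tfrac12(1-t)^2\quad(t<1),\qquad\rho_1=0 .
\]
Conditions A)--D) hold, $\rho^2<1$ and $\wh M=\rho\cdot w$. For $u<1$ let $\tau_u$ be the first time at which $\int_u^t(1-s)^{-1}d\wh M_s=-1$. The bracket of this integral diverges at $1$, so $\tau_u<1$ a.s. The strategy $\theta^u_t=(1-t)^{-1}I_{(u,\tau_u]}(t)$ satisfies
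\[
E\big(1+(\theta^u\cdot S)_1\big)^2=E\int_0^1(\theta^u)^2(1-\rho^2)dt\le\frac{1-u}2 .
\]
So for $x=1$, $H=0$ the infimum over $L(\G)$ is zero. It is not attained, because $(\pi\cdot S)_1$ is conditionally Gaussian given $\G_1$, with variance $\int_0^1\pi^2(1-\rho^2)dt$. Thus the pathwise lower bound in N2) cannot be replaced by $\rho^2<1$.

Now replace $\rho_t$ by $\rho_{t\wedge\tau_0}$. Conditions A)--D) still hold, and so does U), except that $\kappa=2(1-\tau_0)^{-2}$ is unbounded. We have $\theta^0\in\Theta(\G)$ and $E(\theta^0\cdot S)_1=-1$, while all elements of $\overline J$ have mean zero. Hence $\bP\ne\Theta(\G)$, and Theorem \ref{t1} c) needs the bound on $\kappa$.

In the same model put $\wt\psi=(1-\rho^2)\theta^0$, which is bounded, and $\wt Y=1+\wt\psi\cdot\wh M$. For $H=x=0$, formula \eqref{oldpi} gives $\pi^*=\rho^2\theta^0$, and
\[
\wt Y_1+(\pi^*\cdot\wh M)_1=1+(\theta^0\cdot\wh M)_1=0 .
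\]
So \eqref{old} has a nonzero square integrable solution besides the zero one. Uniqueness requires a restriction on $\pi^*$ even under all the assumptions of \cite{MTT}.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lU}]
Choose an even $p\ge4$ with $2(p-1)\ge1/\delta$, and then $n$ with $2(p-1)n^{-2/p}\le\delta$. Put
\[
r(z)=\Big(v^p+\frac1n\sum_iz_i^p\Big)^{1/p},\qquad U(z)=r(z)^2+\frac\delta n\sum_iz_i^2 .
\]
The function $r$ is smooth, positive and convex, and hence so is $U$. If $\max_i|z_i|\le v$, then $U\le(2^{2/p}+\delta)v^2\le3v^2$.

Let $A=n^{-1}\sum_i(z_i/r)^{p-2}$. Differentiation gives
\[
\partial_ir=\frac1n\Big(\frac{z_i}r\Big)^{p-1},\qquad r\Delta r=(p-1)\Big(A-\frac1{n^2}\sum_i\Big(\frac{z_i}r\Big)^{2p-2}\Big).
\]
We have $\sum_i(z_i/r)^p\le n$, so $(z_i/r)^{p-2}\le n^{1-2/p}$. The subtracted term is therefore at most $n^{-2/p}$. Hence
\[
\Delta U\ge2r\Delta r+2\delta\ge2(p-1)A+\delta\ge\frac{A+\delta^2}\delta\ge\delta .
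\]
The Cauchy--Schwarz inequality gives $|\nabla r|_1\le\sqrt A$, and H\"older's inequality gives $n^{-1}\sum_i|z_i|\le r$. Thus
\[
|\nabla U|_1^2\le\big(2r\sqrt A+2\delta r\big)^2\le8r^2(A+\delta^2)\le8\delta\,U\Delta U .\qedhere
\]
\end{proof}

\end{document}
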